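# On Index Coding beyond Complements of Circular Perfect Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhavana and Krishnan showed that the broadcast rate of an undirected side-information graph is at least the circular clique number of its complement, with equality when the complement is circular perfect. We prove a stronger lower bound, valid for linear and nonlinear codes. It is tight in their case, and also for graphs of circular chromatic number less than 3, for quasi-line graphs, and for vertex-transitive circular perfect graphs. For the first two of these three classes we obtain the whole capacity region. We also show that the sum capacity of every circular perfect graph is its clique number. Turning to linear codes, we determine the linear capacity region of every convex-round graph. For general circular perfect graphs, we show that computing the linear broadcast rate is at least as hard as approximating that of an arbitrary directed graph within a constant factor. We also construct a circular perfect graph on which linear codes are suboptimal over every finite field.

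## I. Introduction

In index coding [1], [2], a source broadcasts to receivers that each want one message and already hold some of the others. The *broadcast rate* $\beta(G)$ is the infimum of the number of transmitted symbols per message symbol for the side-information graph $G$. For undirected $G$ it lies between the clique number and the fractional chromatic number of $\overline G$ [3]. The upper bound can be strict even when $G$ is triangle-free [4].

The rate is known for perfect graphs, for cycles and their complements, for certain circulant graphs [3], [5], and for some Cartesian products and cycles with chords [6]. Approximations for line graphs and fuzzy circular interval graphs are given in [7]. Bhavana and Krishnan [8] proved that $\beta(G)$ is at least the circular clique number $\omega_c(\overline G)$, and that equality holds when $\overline G$ is circular perfect. They left open the case in which $G$ itself is circular perfect. The basic examples of that case are the circular cliques. These are the problems with equally many neighbouring interferers on each side, which are solved for special parameters in [3], [8], [9].

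Our contributions are arranged as follows. After the definitions in Section II, Section III gives a lower bound $\lambda(G)\ge\omega_c(\overline G)$ for all codes on undirected graphs. Theorem 1 shows that it is tight on the class of [8] and on three further classes. These include all circular cliques, and all circular perfect graphs that are triangle-free or claw-free. The ratio $\lambda(G)/\omega_c(\overline G)$ can approach $3/2$. The main new ingredient is a sum-rate inequality for circular cliques, which also gives the sum capacity of every circular perfect graph (Theorem 2).

Section IV concerns linear codes when $G$ is circular perfect. If $G$ is convex-round, time sharing between cliques achieves the whole linear capacity region (Theorem 3). In contrast, complements of circular-arc graphs encode the linear broadcast rate of an arbitrary instance up to a constant factor (Theorem 4). It follows that neither clique covering nor linear coding attains the broadcast rate of all circular perfect graphs.

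*Notations and Terminology:* Graphs are finite, simple and undirected unless called directed. The vertex set is $V$, the subgraph induced by $W$ is $G[W]$, and $[n]=\{1,\dots,n\}$. We write $\omega$ for the clique number and $\chi_f$ for the fractional chromatic number. For a vector $R$ indexed by vertices, $R(A)=\sum_{v\in A}R_v$. For a set function $f$, we put $f(A\mid B)=f(A\cup B)-f(B)$. A homomorphism is a vertex map that sends edges to edges. All fields are finite.

## II. Definitions

Receiver $v$ wants a message $X_v$ and knows the messages indexed by a set $S_v\not\ni v$. In an undirected graph, $S_v$ is the neighbourhood of $v$. The messages are independent and uniform on finite alphabets. An index code is a function $Y$ of the messages, with values in a set of size $L\ge2$, from which every receiver can decode. Its rate vector has entries $R_v=H(X_v)/\log L$.

The *capacity region* $\mathcal C(G)$ is the closure of the set of rate vectors. It is convex and down-closed [10]. The broadcast rate and the *sum capacity* are given by
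$$\beta(G)^{-1}=\max_{R\in\mathcal C(G)}\min_vR_v,\qquad C_\Sigma(G)=\max_{R\in\mathcal C(G)}R(V).$$

A linear code over $\mathbb F$ with message lengths $t_v$ and length $\ell$ sends $\sum_vE_vx_v$, where $E_v$ is an $\ell\times t_v$ matrix. It is decodable exactly when there are matrices $U_v$ with
$$U_vE_v=I,\qquad U_vE_u=0\quad(u\notin S_v\cup\{v\}).\tag{1}$$
Restricting to these codes defines $\mathcal C_{\mathbb F}(G)$, which is also convex and down-closed, and $\beta_{\mathbb F}(G)$. A matrix *fits* $G$ if its diagonal entries are nonzero and its entries at distinct nonadjacent vertices are zero. A fitting matrix of rank $\ell$ gives a scalar linear code of length $\ell$ [2].

Let $\mathcal K(G)$ be the convex hull of the indicator vectors of the cliques of $G$, including the empty clique. One transmitted sum serves all receivers in a clique. Hence
$$\mathcal K(G)\subseteq\mathcal C_{\mathbb F}(G)\subseteq\mathcal C(G),\qquad\beta(G)\le\beta_{\mathbb F}(G)\le\chi_f(\overline G).\tag{2}$$

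Call a pair $(f,R)$ *admissible* for $G$ if $f$ is a nondecreasing submodular function on the subsets of $V$, with $f(\emptyset)=0$, and
$$f(v\mid A)=R_v\quad\text{whenever $v\notin A$ and $v$ has no neighbour in $A$.}\tag{3}$$
The following is the usual polymatroid bound [3], [10].

**Lemma 1.** *If $R$ is the rate vector of a code for $G$, then there is an admissible pair $(f,R)$ with $f(V)\le1$.*

*Proof.* Put $f(A)=H(Y\mid X_{V\setminus A})/\log L$. For $v\notin A$, independence of the messages gives
$$f(v\mid A)\log L=H(X_v)-H(X_v\mid Y,X_{V\setminus(A\cup\{v\})}).$$
This is nonnegative and nonincreasing in $A$. The last entropy vanishes when $A$ contains no neighbour of $v$. ∎

## III. The Broadcast Rate beyond Complements of Circular Perfect Graphs

For positive integers $p\ge2q$, the *circular clique* $K_{p/q}$ has vertex set $\mathbb Z_p$, and two vertices are adjacent when their cyclic distance is at least $q$. Its complement is a *web*. Their clique numbers are $\lfloor p/q\rfloor$ and $q$, respectively.

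The *circular chromatic number* $\chi_c(G)$ is the least $p/q$ for which $G$ has a homomorphism to $K_{p/q}$. The *circular clique number* $\omega_c(G)$ is the greatest $p/q$ for which $K_{p/q}$ is an induced subgraph of $G$. Both are 1 for edgeless graphs. One has $\omega_c\le\chi_f\le\chi_c$ and $\lfloor\omega_c\rfloor=\omega$. A graph is *circular perfect* if $\omega_c=\chi_c$ on every induced subgraph [11].

Let $\kappa(H)$ be the least clique number of a circular clique or a web to which $H$ has a homomorphism. Then
$$\omega(H)\le\kappa(H)\le\lfloor\chi_c(H)\rfloor.\tag{4}$$
Our lower bound is
$$\lambda(G)=\max_{W\subseteq V}\ \sum_{H\text{ a component of }G[W]}\frac{|V(H)|}{\kappa(H)}.$$

To prove that it is a lower bound, we need a sum-rate inequality for each of the two target families. For circular cliques we compare ordered sequences of messages along a chain. Chains also underlie the alignment bounds of [5], [12]. Here the comparison is made with a polymatroid form of Kramer's causally conditioned entropy [13].

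For a sequence of sets $\mathbf A=(A_1,\dots,A_r)$, write $A_{\le j}$ and $A_{<j}$ for the corresponding unions. For two such sequences, define
$$d(\mathbf A\|\mathbf B)=\sum_{j=1}^rf(A_j\mid A_{<j}\cup B_{\le j}).$$

**Lemma 2.** *If $f$ is nondecreasing and submodular, then $d(\mathbf A\|\mathbf C)\le d(\mathbf A\|\mathbf B)+d(\mathbf B\|\mathbf C)$.*

*Proof.* Adding the sets in the order $C_1,A_1,C_2,A_2,\dots$ gives
$$d(\mathbf A\|\mathbf C)=f(A_{\le r}\cup C_{\le r})-\sum_jf(C_j\mid A_{<j}\cup C_{<j}).$$
The right side does not decrease when each $A_j$ is replaced by $A_j\cup B_j$. Therefore
$$d(\mathbf A\|\mathbf C)\le\sum_j\Big[f(B_j\mid A_{<j}\cup B_{<j}\cup C_{\le j})+f(A_j\mid A_{<j}\cup B_{\le j}\cup C_{\le j})\Big].$$
Now drop $A_{<j}$ from the first conditioning set and $C_{\le j}$ from the second. ∎

**Lemma 3.** *If $(f,R)$ is admissible for $K_{p/q}$, then $R(V)\le\lfloor p/q\rfloor f(V)$.*

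*Proof.* Write $p=kq+r$ with $0\le r<q$. The sets $Q_i=\{iq+1,\dots,iq+q\}$ are independent, so $f(Q_i)=R(Q_i)$ by (3). This settles the case $r=0$. For $r>0$, put
$$\mathbf A^i=(\{iq+1\},\dots,\{iq+r\}),\qquad0\le i\le k.$$
We claim that
$$d(\mathbf A^{i+1}\|\mathbf A^i)\le f(V)-R(Q_i).\tag{5}$$

After rotating the labels, we may take $i=0$. The $j$th term on the left is
$$f\big(q+j\ \big|\ [j]\cup\{q+1,\dots,q+j-1\}\big).$$
No vertex of $\{j+1,\dots,q\}$ has a neighbour in $[q+j]$. By (3), adding these vertices to both sets in this difference raises both values of $f$ by the same amount. The term thus equals $f([q+j])-f([q+j-1])$. The sum telescopes to $f([q+r])-f([q])$, which proves (5).

Modulo $p$, the sequence $\mathbf A^k$ consists of $1-r,\dots,0$. So the $j$th term of $d(\mathbf A^k\|\mathbf A^0)$ is
$$f\big(j-r\ \big|\ \{1-r,\dots,j-r-1\}\cup[j]\big).$$
Every vertex in the conditioning set is at distance between $1$ and $r<q$ from $j-r$. By (3), the term equals $R_{j-r}$. Lemma 2 and (5) now give
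$$R(\{kq+1,\dots,p\})=d(\mathbf A^k\|\mathbf A^0)\le kf(V)-\sum_{i=0}^{k-1}R(Q_i).$$
Rearranging proves the lemma. ∎

The inequality for webs is the sum-rate form of the converse in [3], [5]. We include a proof for completeness.

**Lemma 4.** *If $(f,R)$ is admissible for $\overline{K_{p/q}}$, then $R(V)\le qf(V)$.*

*Proof.* Let $\rho=R(V)/p$, and let $g(j)$ be the average of $f$ over the $p$ cyclic intervals of $j$ vertices. Submodularity makes $g$ concave, and $g(1)=\rho$. Vertex $0$ has no neighbour in $\{q,\dots,p-q\}$, so averaging over rotations gives
$$g(p-q+1)\ge g(p-2q+1)+\rho.$$
By concavity, the average slope of $g$ between $1$ and $p-q+1$ is at least $\rho/q$. Hence $f(V)\ge\rho+(p-q)\rho/q=R(V)/q$. ∎

**Lemma 5.** *If $(f,R)$ is admissible for a graph $H$, then $R(V(H))\le\kappa(H)f(V(H))$. Consequently, for every graph $G$, every $R\in\mathcal C(G)$ and every $W\subseteq V$,*
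$$\sum_{H\text{ a component of }G[W]}\frac{R(V(H))}{\kappa(H)}\le1.\tag{6}$$

*Proof.* Let $\phi:H\to H'$ be a homomorphism. Put $f'(A)=f(\phi^{-1}(A))$ and $R'_u=R(\phi^{-1}(u))$. Suppose that $u\notin A$ has no neighbour in $A$. Then $\phi^{-1}(u)$ is independent and has no edge to $\phi^{-1}(A)$. Adding its vertices one at a time gives $f'(u\mid A)=R'_u$. Thus $(f',R')$ is admissible for $H'$, and Lemmas 3 and 4 give the first assertion.

For (6), it suffices to consider the rate vector of a code. Take $f$ from Lemma 1, and let $W_1,W_2,\dots$ be the vertex sets of the components of $G[W]$. The function $A\mapsto f(A\mid W_{<i})$, with the same rates, is admissible for $G[W_i]$. The left side of (6) is therefore at most $\sum_if(W_i\mid W_{<i})=f(W)\le1$. ∎

A graph is *quasi-line* if every neighbourhood is a union of two cliques. We can now state the main result. Case (a) recovers Theorem 1 of [8].

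**Theorem 1.** *Every graph $G$ satisfies*
$$\omega_c(\overline G)\le\lambda(G)\le\beta(G)\le\chi_f(\overline G).$$
*Moreover, $\beta(G)=\lambda(G)=\chi_f(\overline G)$ if each component of $G$ is of one of the following types:*

*(a) the complement of a circular perfect graph;*

*(b) a graph with circular chromatic number less than 3;*

*(c) a quasi-line graph;*

*(d) a vertex-transitive circular perfect graph.*

*If $G$ itself is of type (b) or (c), then $\mathcal C(G)=\mathcal K(G)$.*

*Proof.* If $G[W]$ is the web $\overline{K_{p/q}}$, then each of its components has $\kappa\le q$, so $\lambda(G)\ge p/q$. A single vertex gives $\lambda(G)\ge1$. This proves the first inequality. The second is (6) at equal rates, and the third is (2).

Both $\lambda(G)$ and $\chi_f(\overline G)$ are additive over the components of $G$. We may therefore treat the four types separately.

(a) Here $\chi_f(\overline G)\le\chi_c(\overline G)=\omega_c(\overline G)$.

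(b) By linear programming duality, a vector $R\ge0$ lies in $\mathcal K(G)$ exactly when $\mu\cdot R\le1$ for every extreme point $\mu$ of
$$\{\mu\ge0:\mu(Q)\le1\text{ for all cliques }Q\}.$$
Since $G$ is triangle-free, these constraints are $0\le\mu_v\le1$ and $\mu_u+\mu_v\le1$ for edges $uv$. All extreme points of this system have entries in $\{0,\frac12,1\}$ [14].

Let $W$ be the support of such a point. Vertices of weight 1 are isolated in $G[W]$, so their components have $\kappa=1$. All other components have $\kappa\le2$ by (4). Thus (6) implies $\mu\cdot R\le1$. It follows that nonnegativity and (6) describe $\mathcal K(G)$. This gives $\mathcal C(G)=\mathcal K(G)$, and at equal rates it gives $\lambda(G)=\chi_f(\overline G)$.

(c) We use Shepherd's description of the stable set polytope of the complement of a quasi-line graph [15]. It says that $\mathcal K(G)$ is defined by nonnegativity and inequalities of the form
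$$R(I)+\sum_i\frac{R(W_i)}{q_i}\le1.$$
Here $I$ is independent, $G[W_i]$ is a web $\overline{K_{p_i/q_i}}$, and the sets $I,W_1,W_2,\dots$ are disjoint with no edges between them. Each of these inequalities follows from (6) with $W=I\cup\bigcup_iW_i$. We conclude as in (b).

(d) Vertex-transitivity gives $\chi_f(\overline G)=|V|/\omega(G)$. Each component has $\kappa\le\lfloor\chi_c(G)\rfloor=\omega(G)$, so taking $W=V$ gives $\lambda(G)\ge|V|/\omega(G)$. ∎

For the sum capacity, circular perfection alone is enough.

**Theorem 2.** *Every graph satisfies $\omega(G)\le C_\Sigma(G)\le\lfloor\chi_c(G)\rfloor$. If $G$ is circular perfect, then*
$$C_\Sigma(G)=\omega(G)=\lfloor\beta(\overline G)\rfloor.$$

*Proof.* The bounds follow from (2), (4) and Lemmas 1 and 5. If $G$ is circular perfect, then $\beta(\overline G)=\chi_c(G)=\omega_c(G)$, and the floor of this number is $\omega(G)$. ∎

### A. Classes of graphs covered

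*Circular cliques* are vertex-transitive and circular perfect [11]. Hence
$$\beta(K_{p/q})=\frac p{\lfloor p/q\rfloor}\qquad\text{for all }p\ge2q.$$
So the rate achieved in [9] for $q-1$ neighbouring interferers on each side is always optimal. In [8] this was shown when the complementary web is circular perfect. For $G=K_{(3q-1)/q}$ we get $\lambda(G)=\beta(G)=(3q-1)/2$, whereas $\omega_c(\overline G)<q+1$.

*Triangle-free circular perfect graphs* have $\chi_c=\omega_c<3$, so they are of type (b). So is every graph with a homomorphism to an odd cycle of length at least 5. For all graphs of type (b), the broadcast rate is $|V|$ minus the fractional matching number, and can be computed in polynomial time.

*Claw-free circular perfect graphs* are of type (c). Indeed, neighbourhoods in a circular perfect graph induce perfect graphs [11], and a perfect graph with no independent triple is a union of two cliques. Type (c) also contains all line graphs.

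**Remark.** The strict inequality in (b) is needed even for triangle-free graphs. Consider the Clebsch graph, whose advantage over clique covering was observed in [4]. It is strongly regular with parameters $(16,5,0,2)$, and its adjacency matrix $A$ has eigenvalue 1 with multiplicity 10. Thus the fitting matrix $I-A$ has rank at most 6 over every field. The neighbourhoods of the vertices of a three-vertex path are independent sets whose union has 13 vertices. They induce a triangle-free 3-colourable graph $H$ with $\beta(H)\le6<13/2\le\chi_f(\overline H)$.

## IV. On Linear Broadcast Rates for Circular Perfect Graphs

A *circular-arc graph* is the intersection graph of a family of arcs of a circle. It is *proper* if the family can be chosen so that no arc contains another. A graph is *convex-round* if its vertices have a cyclic order in which every neighbourhood is an interval.

We use the following known facts. Convex-round graphs are circular perfect [16]. The complement of a proper circular-arc graph is convex-round, and every non-bipartite convex-round graph is such a complement [17].

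### A. Convex-round graphs

We start with a bound for a bidirectional ring network, the setting studied by Savari and Kramer [18]. In the statement, $X_s$ represents the source at node $s$. The spaces $F_s$ and $B_s$ represent the links $s\to s+1$ and $s+1\to s$.

**Lemma 6.** *Let $w=r+m$ with $r,m\ge1$. Let $X_s,F_s,B_s$, for $s\in\mathbb Z_w$, be subspaces of $\mathbb F^\ell=\bigoplus_sX_s$. Suppose that, whenever $1\le b-a<w$, the space*
$$T(a,b)=F_a+B_b+X_{a+1}+\dots+X_b$$
*contains $F_s$ and $B_s$ for $a\le s\le b$, and contains $X_{s-r}$ for $a<s\le b$. Then*
$$m\sum_s\dim F_s+r\sum_s\dim B_s\ge rm\ell.$$

*Proof.* Write $F$ and $B$ for the two sums. Reflecting the ring exchanges $F$ with $B$ and $r$ with $m$, so assume $r\le m$. For $0\le b-a\le m$ and $0\le j\le m$, define
$$Z(a,b)=\sum_{s=a}^b(F_s+B_s)+\sum_{s=a-r+1}^bX_s,\qquad g(j)=\sum_{a\in\mathbb Z_w}\dim Z(a,a+j).$$
The spaces $Z(a,b)$ and $Z(a+1,b+1)$ have sum $Z(a,b+1)$, and both contain $Z(a+1,b)$. Hence $g$ is concave. Also $g(m)=w\ell$.

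By hypothesis,
$$Z(a,a+r)=T(a,a+r)\subseteq F_a+Z(a+r,a+r).$$
The equality gives $g(r)\le F+B+r\ell$, and the inclusion gives $g(r)-g(0)\le F$. By concavity,
$$w\ell=g(m)\le g(r)+\frac{m-r}rF\le B+r\ell+\frac mrF.$$
Rearranging proves the lemma. ∎

The next lemma shows that linear codes obey certain clique family inequalities, which are known in the study of stable set polytopes [19].

**Lemma 7.** *Let $M=kw+r$ with $k\ge1$ and $0<r<w$, and put $m=w-r$. Let $A\subseteq V$. Suppose each vertex is assigned an open arc of $\mathbb R/M\mathbb Z$ with integer endpoints, of length $w-1$ for vertices in $A$ and length $w$ otherwise. If adjacent vertices of $G$ have disjoint arcs, then the rate vector of every linear code for $G$ satisfies*
$$R(A)\ge m\,(R(V)-k).$$

*Proof.* By (1), $P_v=E_vU_v$ is an idempotent of rank $t_v$, and $P_uP_v=0$ for distinct nonadjacent $u,v$. Add each unit cell $(x,x+1)$ as an auxiliary arc. Give it the idempotent $I-\sum P_v$, where the sum is over the original arcs covering the cell.

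For any arc $e$, let $V_e$ be the image of its idempotent. The spaces of the arcs covering one cell form a direct sum decomposition of $\mathbb F^\ell$. At an integer point $x$, the idempotents of the arcs ending at $x$ have the same sum as those of the arcs starting there. Therefore
$$\sum_{e\text{ ends at }x}V_e=\sum_{e\text{ starts at }x}V_e.\tag{7}$$

Lift all arcs periodically to the real line. For $s\in[w]$, let $X_s$ be the sum of the spaces of the arcs $(x,s)$ with $x\le0$. Together these are the arcs covering $(0,1)$, so $\bigoplus_sX_s=\mathbb F^\ell$.

Next consider the arcs $(x,y)$ with $1\le x\le M$. Modulo $w$, the difference $y-x$ is $1$ for auxiliary arcs, $-1$ for arcs of $A$, and $0$ for all others. Among these arcs, let $F_s$ be the sum of the spaces of the auxiliary ones with $x\equiv s$. Let $B_s$ be the sum of the spaces of the arcs of $A$ with $x\equiv s+1$.

Fix a proper interval $J=\{a+1,\dots,b\}$ of residues modulo $w$. We claim that $V_e\subseteq T(a,b)$ for every arc $e=(x,y)$ with $x\le M$, $y\ge1$ and $y\bmod w\in J$. Use induction on $y$.

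- If $x\le0$, then $V_e\subseteq X_y$.
- If $x\ge1$ and its residue is outside $J$, then $V_e$ lies in $F_a$ or in $B_b$.
- If $x\ge1$ and its residue is in $J$, apply (7) at $x$ and the induction hypothesis.

By (7), $T(a,b)$ also contains the space of every arc that starts in $[1,M]$ at a residue in $J$. It therefore contains $F_s$ and $B_s$ for $a\le s\le b$. Translating by $M$ the arcs that define $X_{s-r}$ gives arcs that start at or before $M$ and end at residue $s$. So the claim also gives $X_{s-r}\subseteq T(a,b)$ for $s\in J$.

Thus Lemma 6 applies. Counting ranks gives $\sum_s\dim B_s\le t(A)$ and $\sum_s\dim F_s\le M\ell-wt(V)+t(A)$. Hence
$$m\big(M\ell-wt(V)+t(A)\big)+rt(A)\ge rm\ell.$$
Substitute $M=kw+r$ and divide by $w\ell$. ∎

The proof of the next theorem splits a rate vector between two consecutive integer values of the sum rate, as in the polyhedral analysis of [19].

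**Theorem 3.** *If $G$ is convex-round, then over every field, $\mathcal C_{\mathbb F}(G)=\mathcal K(G)$ and $\beta_{\mathbb F}(G)=\chi_f(\overline G)$.*

*Proof.* Bipartite graphs are covered by Theorem 1(b). Otherwise, take a proper circular-arc model of $\overline G$ with closed arcs, and label the vertices by $\mathbb Z_n$ in the order of their initial points.

For each arc $u$, the arcs whose initial points lie in $u$ form an interval of $\mathbb Z_n$. They all contain the terminal point of $u$, so they are independent in $G$. Call the inclusion-maximal intervals obtained in this way *blocks*. Every vertex lies in a block, and two distinct vertices are nonadjacent in $G$ exactly when they share a block.

*Step 1: integer sums.* Suppose that $y\ge0$, that $y(Q)\le1$ for all blocks $Q$, and that $y(V)$ is a positive integer. Arrange half-open segments of lengths $y_v$, in order, around a circle of length $y(V)$. Select the segments that meet a uniformly random translate of the integers. At most one vertex of each block is selected, and $v$ is selected with probability $y_v$. Hence $y\in\mathcal K(G)$.

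*Step 2: splitting a rate vector.* Let $R$ be the rate vector of a linear code. By Lemma 1, $R(Q)\le1$ for every block. We must show that $R\in\mathcal K(G)$. This is clear if $R(V)\le1$. By Step 1, we may assume $R(V)=k+\theta$ with $k\ge1$ an integer and $0<\theta<1$. In particular, no block is all of $V$.

It suffices to find $y$ such that
$$0\le y\le R,\qquad y(V)=\theta(k+1),\qquad R(Q)-(1-\theta)\le y(Q)\le\theta\tag{8}$$
for all blocks $Q$. Indeed, Step 1 then applies to both $y/\theta$ and $(R-y)/(1-\theta)$.

Write $y_j=Y(j)-Y(j-1)$, where $Y(j+n)=Y(j)+\theta(k+1)$. Then (8) says that $Y$ increases by at most the listed cost along each of the following steps. Here $Q=\{a+1,\dots,b\}$ is a block.

| Step | Cost | Gain | Sign |
|---|---|---|---|
| $j-1\to j$ | $R_j$ | $R_j$ | $0$ |
| $j\to j-1$ | $0$ | $-R_j$ | $0$ |
| $a\to b$ | $\theta$ | $R(Q)$ | $+1$ |
| $b\to a$ | $1-\theta-R(Q)$ | $-R(Q)$ | $-1$ |

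The gain is the change in the partial sums of $R$. Apply the negative-cycle criterion for difference constraints to the periodic function $Y(j)-j\theta(k+1)/n$. It shows that (8) is solvable unless some closed walk on $\mathbb Z_n$, of total displacement $wn$, has cost less than $w\theta(k+1)$. Call such a walk *bad*.

*Step 3: a minimal bad walk.* Checking each row of the table shows that any walk with total sign $M$ satisfies
$$\text{cost}\ge\max\{M\theta,\ \text{gain}-M(1-\theta)\}.\tag{9}$$
Suppose that a bad walk exists. Choose one with the fewest block steps, and then with the fewest steps.

A monotone walk of unit steps costs exactly $\max\{0,\text{gain}\}$. By (9), any subwalk of total sign zero can be replaced by such a walk with the same displacement, at no extra cost. Hence all block steps of our walk have the same sign. The walk also repeats no vertex of $\mathbb Z_n$, since otherwise it would split into two closed walks, one of them bad.

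Its gain is $w(k+\theta)$, so (9) and badness give $kw<M<(k+1)w$. Thus $M=kw+r$ with $0<r<w$, and the walk crosses $M$ distinct blocks, all forwards. Let $A$ be the set of vertices $j$ for which it uses the step $j-1\to j$. Its cost is then $M\theta+R(A)$.

*Step 4: the contradiction.* For every $j$, the net number of crossings from $j-1$ to $j$ is $w$. So a vertex of $A$ lies in at least $w-1$ of the $M$ blocks, and every other vertex lies in at least $w$ of them.

Order these blocks cyclically by their initial vertices, and identify them with the unit cells of $\mathbb R/M\mathbb Z$. Since no block contains another, those containing a given vertex are consecutive. Assign to each vertex an arc made of cells whose blocks contain it, using $w-1$ cells if it is in $A$ and $w$ cells otherwise. Adjacent vertices receive disjoint arcs.

Lemma 7 now gives $R(A)\ge(w-r)\theta$. The cost of the walk is therefore at least $(M+w-r)\theta=w(k+1)\theta$, a contradiction. ∎

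### B. Complements of circular-arc graphs

Allowing one arc to contain another keeps us within the circular perfect graphs.

**Lemma 8.** *The complement of a circular-arc graph is circular perfect.*

*Proof.* An induced subgraph $H$ is the disjointness graph of a family of arcs. Keep one copy of each inclusion-minimal arc, and call the resulting induced subgraph $H'$. Sending each arc to a kept arc inside it is a homomorphism $H\to H'$. The graph $H'$ is convex-round, hence circular perfect. Thus $\chi_c(H)\le\chi_c(H')=\omega_c(H')\le\omega_c(H)$. ∎

We now encode an arbitrary instance in such a graph. The construction uses a reversible circuit that restores scratch registers with arbitrary initial contents, as in catalytic computation [20]. Circuits that exchange two banks of registers by three shears are used for undirected network coding in [21], [22], with three tensor rounds in [22]. Our circuit follows that pattern. What we add is its conversion into a circular perfect graph and the converse in Theorem 4(ii).

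Let $D$ be a directed side-information graph on $[n]$, and let $b\in[n]$. A *gadget* has data registers $x_i,y_i$ for $i\in[n]$. It has a scratch register $c_{ij}$ for each pair with $i\in S_j$, and $b$ further scratch registers, jointly denoted by $z$. Its gates are listed in order below. Only the middle column enters the definition of the graph. The last column is used in the proof of Theorem 4(i).

| Step | Registers of the gate | Operation |
|---|---|---|
| 1 | all $y,c,z$ | subtract $U_j(z-\sum_{i\in S_j}E_ic_{ij})$ from each $y_j$ |
| 2, one gate per $i$ | $x_i$ and all $c_{ij}$ with this $i$ | add $x_i$ to each $c_{ij}$ |
| 3 | all $x,z$ | add $\sum_iE_ix_i$ to $z$ |
| 4 | all $y,z$ | add $U_jz$ to each $y_j$ |
| 5, one gate per $j$ | $y_j$ and all $c_{ij}$ with this $j$ | subtract $U_j\sum_{i\in S_j}E_ic_{ij}$ from $y_j$ |
| 6 | all $x,c,z$ | undo steps 2 and 3 |

The full circuit has data registers $x_a,y_a$ for $a\in[n]^3$, and runs in three stages. Stage $h$ applies a gadget to each of the $n^2$ lines on which only coordinate $h$ varies. Every gadget has its own scratch registers. The total number of registers is
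$$N=2n^3+3n^2\Big(b+\sum_j|S_j|\Big).$$

Place the gates at times $1,\dots,T$, and close $[0,T+1]$ into a circle. At the seam, join the end of $x_a$ to the start of $y_a$, the end of $y_a$ to the start of $x_a$, and each scratch register to itself. Cutting each register at its gates produces open arcs, which we call *wires*. Let $G(D,b)$ be their disjointness graph.

This graph can be constructed in polynomial time, and it is circular perfect by Lemma 8. At every time without a gate exactly $N$ wires are present. They form an independent set, so its broadcast rate is at least $N$.

**Theorem 4.** *Let $G=G(D,b)$. There is a constant $K>0$, depending only on $D$ and $b$, such that the following hold over every field $\mathbb F$.*

*(i) If $D$ has a linear code over $\mathbb F$ with messages of length $t$ and with length at most $bt$, then $\beta_{\mathbb F}(G)=N$.*

*(ii) $\beta_{\mathbb F}(D)\le3b+K\big(\beta_{\mathbb F}(G)-N\big)$.*

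*Proof.* (i) Pad the code to length $bt$, and let $E_i,U_i$ be its matrices. Let each register hold a vector in $\mathbb F^t$. The operations in the table are invertible. By (1), their total effect is to add $x_j$ to $y_j$ for every $j$ and to restore all other registers.

Use these operations in stages 1 and 3. In stage 2, replace every gate by its inverse transpose, which acts on the same registers. That stage then subtracts $y_a$ from $x_a$ and restores the other registers. The circuit thus acts on the data by
$$(x,y)\mapsto(x,x+y)\mapsto(-y,x+y)\mapsto(-y,x).$$

Associate to each wire $e$ the $t$-dimensional space $V_e$ spanned by its contents, viewed as linear forms in the initial state. The displayed map shows that this is consistent at the seam. At every time without a gate, the spaces of the $N$ wires present form a direct sum decomposition of a space of dimension $Nt$.

While $e$ is present, the sum of the other $N-1$ spaces does not change, since the gates act invertibly on the other registers. This fixed complement of $V_e$ contains the space of every other wire that meets $e$. Taking bases of the $V_e$ as encoding matrices therefore gives a code satisfying (1), of length $Nt$.

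(ii) Take a linear code for $G$ with message length $t$ and length $Nt+s$. Write $A\approx B$ if $\operatorname{rank}(A-B)=O(s)$. All implied constants depend only on $D$ and $b$.

*Recovering a circuit.* For $0\le i\le T$, collect the encoding and decoding matrices of the wires present at time $i+\frac12$ into block matrices $E(i)$ and $U(i)$, indexed by registers. By (1), $U(i)E(i)=I$, and hence $E(i)U(i)\approx I$.

Put $\Gamma_i=U(i)E(i-1)$. A register outside gate $i$ carries the same wire before and after that gate. By (1), its block row and block column in $\Gamma_i$ are those of the identity. So $\Gamma_i$ acts only on the registers of gate $i$. Moreover,
$$\Gamma_T\cdots\Gamma_1\approx U(T)E(0),$$
and the right side is the register permutation at the seam.

Let $L_h$ be the data-to-data block of stage $h$ in this circuit. Since the scratch registers are private to the gadgets, $L_h$ is block diagonal over the lines in direction $h$, and
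$$L_3L_2L_1\approx\Pi,\tag{10}$$
where $\Pi$ exchanges $x_a$ and $y_a$ for every $a$.

*Each stage is nearly diagonal.* Index the blocks of these matrices by $a\in[n]^3$, grouping $x_a$ with $y_a$. By (10), each $L_h$ has corank $O(s)$. Changing it on each line, choose an invertible $\widetilde L_h\approx L_h$ that is block diagonal over the same lines. Then
$$L_2\approx\widetilde L_3^{-1}\,\Pi\,\widetilde L_1^{-1}.$$
The $(a',a)$ block on the right is zero whenever $a'_2\ne a_2$. These positions include all off-diagonal blocks of $L_2$ that can be nonzero. Solving (10) for $L_1$ and $L_3$ gives the same conclusion for them. Thus each $L_h$ differs from its block diagonal part by rank $O(s)$, and for every $a$,
$$(L_3)_{aa}(L_2)_{aa}(L_1)_{aa}\approx\begin{pmatrix}0&I\\I&0\end{pmatrix}.$$

Let $\rho^h_a$ be the rank of the block of $L_h$ from $x_a$ to $y_a$. The rank of the lower left block is subadditive under products of $2\times2$ block matrices. Hence
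$$\rho_a^1+\rho_a^2+\rho_a^3\ge t-O(s).\tag{11}$$

*Each gadget gives a code for $D$.* Fix a gadget, and let $A$ be its transfer matrix from the $x$ inputs to the $y$ outputs. We have shown that $A\approx A'$, where $A'=\operatorname{diag}(A_{11},\dots,A_{nn})$.

Let $C$ be the transfer matrix obtained when $z$ is set to zero between steps 3 and 4. Then $\operatorname{rank}(A-C)\le bt$. With $z$ erased there, the only route from $x_i$ to $y_j$ passes through $c_{ij}$. So $C_{ji}=0$ unless $i\in S_j$.

Broadcasting $(A'-C)x$ takes at most $bt+O(s)$ symbols and lets receiver $j$ recover $A_{jj}x_j$. Restrict $x_j$ to a complement of $\ker A_{jj}$. This gives a linear code for $D$ with message lengths $\operatorname{rank}A_{jj}$.

*Averaging.* Let $\gamma=\beta_{\mathbb F}(D)\le n$. By the minimax theorem, there is a probability vector $\mu$ on $[n]$ such that $\mu\cdot R\le1/\gamma$ for all $R\in\mathcal C_{\mathbb F}(D)$. Choose the three coordinates of $a$ independently according to $\mu$.

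Conditioning on the two coordinates other than $h$, the codes just constructed show that the expectation of $\rho_a^h$ is at most $(bt+O(s))/\gamma$. By (11),
$$t-O(s)\le\frac{3(bt+O(s))}{\gamma}.$$
Hence $\gamma\le3b+O(s/t)$. Taking the infimum over codes for $G$ proves (ii). ∎

**Remark.** Let $b$ be the least integer in $[n]$ for which $\beta_{\mathbb F}(G(D,b))$ equals the corresponding $N$. Theorem 4 shows that $b$ exists and that $\max\{1,b-1\}\le\beta_{\mathbb F}(D)\le3b$. Thus approximating $\beta_{\mathbb F}$ within a constant factor on all directed graphs reduces in polynomial time to computing it on circular perfect graphs.

We finish by combining Theorem 4 with the device of Lubetzky and Stav [23], which joins two instances that favour different characteristics.

**Corollary.** *There is a circular perfect graph $G$ with*
$$\omega(\overline G)=\beta(G)<\inf_{\mathbb F}\beta_{\mathbb F}(G)\le\chi_f(\overline G).$$

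*Proof.* The vertices of $D_1$ are the 1771 three-element subsets of $[23]$, and two are adjacent when they share exactly one element. Let $D_2=\overline{D_1}$.

In characteristic 2, the matrix $(|P\cap Q|)_{P,Q}$ fits $D_1$ and has rank at most 23. In odd characteristic, the matrix $(|P\cap Q|-1)_{P,Q}$ fits $D_2$ and has rank at most 24. Over any one field, Theorem 2 of [8] gives
$$\beta_{\mathbb F}(D_1)\beta_{\mathbb F}(D_2)\ge1771.$$
So over every field, one of the two graphs has linear broadcast rate at least $1771/24>73$.

Let $G_i=G(D_i,24)$, with constants $N_i$ and $K_i$, and let $G$ be the disjoint union of $G_1$ and $G_2$. It is circular perfect and has an independent set of size $N_1+N_2$. By Theorem 4(i), time sharing between a binary code for $G_1$ and a ternary code for $G_2$ gives $\beta(G)=\omega(\overline G)=N_1+N_2$.

Now fix $\mathbb F$. Theorem 4(ii) gives $\beta_{\mathbb F}(G_i)\ge N_i+1/K_i$ for some $i$. In a linear code for $G$ with message length $t$, the encoding matrices of $G_{3-i}$ span a space of dimension at least $N_{3-i}t$. By (1), the decoding matrices of $G_i$ vanish on this space, so passing to the quotient leaves a code for $G_i$. Therefore
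$$\beta_{\mathbb F}(G)\ge N_1+N_2+\frac1{\max\{K_1,K_2\}},$$
and this bound does not depend on $\mathbb F$. ∎

## V. Discussion

Homomorphisms to circular cliques and webs give a lower bound that contains the circular clique bound of [8] and is tight on a strictly larger class. When the side-information graph itself is circular perfect, a single clique always achieves the sum capacity, but the broadcast rate can require nonlinear codes. We have not found a formula for that rate on the whole class, and the Corollary shows that it is not always $\chi_f(\overline G)$.

Two questions remain. Theorem 3 is proved only for linear codes, because Lemma 7 represents the unused part of the channel by a subspace. We do not know whether nonlinear codes can do better on a convex-round graph that contains a triangle. We also do not know whether the factor 3 in Theorem 4 can be removed by another construction.
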